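\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem*{ircdecomp}{IRC-Safe Observable Decomposition}
\newtheorem*{dsthm}{Deep Sets Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\mathcal O}
\newcommand{\E}{\mathcal E}
\newcommand{\lat}[2]{\langle #1\rangle_{#2}}

\title{Energy Flow Networks, Two Events at a Time:\\ An Elementary Proof of the Observable Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy Flow Networks rest on a theorem of Komiske, Metodiev, and Thaler: a continuous infrared- and collinear-safe observable can be approximated by a function of finitely many energy-weighted sums over particles.
We give a short proof that uses no approximation theorem, extension theorem, or measure theory.
One bump-shaped filter reproduces the change in the observable between two given events, one finite subcover selects enough filters for all pairs of events, and one explicit minimum turns those filters into an approximation.
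The same three steps prove the Deep Sets Theorem, which the original argument took as an input.
We also show how they yield explicit ReLU networks, and how they apply to events of unbounded multiplicity.
\end{abstract}

\section{Introduction}

A collider event is an unordered list of particles, each with an energy $z_i$ and a direction $\hat p_i$.
An observable is infrared- and collinear-safe (IRC-safe) if it is blind to particles of zero energy and to the way that energy is shared among particles with a common direction.
The simplest examples are the sums $\sum_i z_i\,\varphi(\hat p_i)$, where the angular function $\varphi$ is called a \emph{filter}.
In Ref.~\cite{KMT}, Komiske, Metodiev, and Thaler argued that finitely many such sums carry all IRC-safe information to any desired accuracy, and they based the Energy Flow Network (EFN) architecture on this fact.

Their derivation starts from the Deep Sets Theorem~\cite{DeepSets} and inherits its hypotheses: a compact space of particle features, bounded multiplicity, and a continuous observable.
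With the hypotheses written out, and with the terms defined in Sec.~\ref{sec:events}, the result reads:

\begin{ircdecomp}
Let $X$ be a nonempty compact set of events, and let $\Ob$ be an IRC-safe observable whose restriction to $X$ is continuous.
For every $\varepsilon>0$, there are an integer $\ell$ and continuous maps $\Phi:\R^d\to\R^\ell$ and $F:\R^\ell\to\R$ such that
\begin{equation}
\label{eq:main}
\left|\,\Ob(e)-F\left(\sum_{i=1}^M z_i\,\Phi(\hat p_i)\right)\right|<\varepsilon
\end{equation}
for every event $e=\big((z_1,\hat p_1),\ldots,(z_M,\hat p_M)\big)$ in $X$.
\end{ircdecomp}

Several routes to statements of this kind are known, mostly from the study of neural networks acting on measures.
One can apply the Stone--Weierstrass theorem on a space of measures~\cite{PK,YLD} (see also Ref.~\cite{BH}).
One can pixelize the event with a partition of unity~\cite{BPC}, in the spirit of Tkachov's treatment of calorimeters~\cite{Tkachov}.
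One can also construct an injective system of moments and invert it~\cite{DeepSets,Amir}.

In this paper, we prove Eq.~\eqref{eq:main} directly from the finite-subcover property of compact sets.
The idea is that the filters only have to account for the change in $\Ob$ between \emph{two} events at a time, and for two events this is a matter of rescaling a bump.
Once the filters are chosen, $F$ is given by a formula.

The theorem is not new, and the two devices that we combine are classical.
Matching a function at two points and then appealing to compactness comes from the lattice proof of the Stone--Weierstrass theorem~\cite{Kakutani,Stone}, which was adapted to Lipschitz networks in Ref.~\cite{ALG}.
The formula for $F$ is McShane's~\cite{McShane}, and envelopes of this type were recently used to build Lipschitz decoders for Deep Sets in Ref.~\cite{HGK}.
Our contribution is to join them through a single cover of the space of pairs, which gives the shortest self-contained proof that we know.

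Sec.~\ref{sec:framework} contains the complete proof, followed by the Deep Sets Theorem as a by-product, and a reader interested only in the proof can stop after Sec.~\ref{sec:proof}.
Sec.~\ref{sec:ext} draws further consequences, Sec.~\ref{sec:compare} compares the argument with earlier ones, and Sec.~\ref{sec:conc} concludes.
App.~\ref{app:example} shows that the bound on the multiplicity cannot simply be dropped.

\section{A two-event framework for observables}
\label{sec:framework}

\subsection{Observables as functions of the energy flow}
\label{sec:events}

An \emph{event} is a finite list of particles $(z_i,\hat p_i)\in[0,\infty)\times\R^d$.
The weight $z_i$ may be an energy or a transverse momentum, normalized or not, and directions on a sphere or cylinder are regarded as points of $\R^d$.
Events with $M$ particles form a subset of $\R^{M(d+1)}$, and the space of events is the disjoint union of these sets over $M$.
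A set of events is therefore compact when it has bounded multiplicity and is closed and bounded at each multiplicity.
The basic example is the set of events with at most $N$ particles, directions in a compact set $K$, and total energy equal to $1$ (or at most some fixed value).

As in Ref.~\cite{KMT}, an observable is \emph{IRC safe} if its value is unchanged by three operations:
\begin{itemize}
\item reordering the particles;
\item deleting a particle with $z=0$;
\item merging two particles $(z,\hat p)$ and $(z',\hat p)$ into $(z+z',\hat p)$.
\end{itemize}
Its domain may be any class of events that contains $X$ and is closed under these operations.
None of them increases the multiplicity or changes the total energy, so the basic example is itself such a class.

The \emph{energy flow} of an event $e$ records the total energy in each direction:
\begin{equation}
\E_e(x)=\sum_{i:\ \hat p_i=x} z_i .
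\end{equation}
Merging and deleting reduces $e$ to a list of the pairs $(\E_e(x),x)$ with $\E_e(x)>0$.
This gives the familiar fact~\cite{Tkachov,Geometry} that, for $a,b\in X$:
\begin{equation}
\label{eq:flow}
\E_a=\E_b\quad\Longrightarrow\quad \Ob(a)=\Ob(b).
\end{equation}
We will use IRC safety only through Eq.~\eqref{eq:flow}.

For a continuous scalar or vector function $\varphi$ on $\R^d$, we write:
\begin{equation}
\lat{\varphi}{e}=\sum_i z_i\,\varphi(\hat p_i),
\end{equation}
which is a continuous function of $e$.
The symbol $\|\cdot\|$ always denotes the maximum norm.

\subsection{Proving the decomposition}
\label{sec:proof}

\paragraph{Step 1: One filter for two events.}
For any $a,b\in X$, there is a continuous filter $\varphi$ with:
\begin{equation}
\label{eq:two}
\Ob(a)-\Ob(b)=\lat{\varphi}{a}-\lat{\varphi}{b}.
\end{equation}
If $\E_a=\E_b$, then $\varphi=0$ works by Eq.~\eqref{eq:flow}.
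Otherwise, pick a direction $q$ with $\E_a(q)\ne\E_b(q)$.
For small $r>0$, the bump $t(x)=\max\{0,\,1-\|x-q\|/r\}$ equals $1$ at $q$ and vanishes at every other direction occurring in $a$ or $b$.
Then $\lat{t}{a}-\lat{t}{b}=\E_a(q)-\E_b(q)\neq0$, so a multiple of $t$ works.

\paragraph{Step 2: Finitely many filters for all pairs.}
By Step 1, the open sets
\begin{equation}
U_\varphi=\big\{(a,b)\in X\times X:\ \Ob(a)-\Ob(b)<\lat{\varphi}{a}-\lat{\varphi}{b}+\varepsilon\big\}
\end{equation}
cover the compact space $X\times X$.
Choose a finite subcover $U_{\varphi_1},\ldots,U_{\varphi_\ell}$ and set $\Phi=(\varphi_1,\ldots,\varphi_\ell)$.
Since every pair lies in one of these sets:
\begin{equation}
\label{eq:pairs}
\Ob(a)-\varepsilon<\Ob(b)+\big\|\lat{\Phi}{a}-\lat{\Phi}{b}\big\|\qquad\text{for all }a,b\in X.
\end{equation}

\paragraph{Step 3: A formula for $F$.}
For $u\in\R^\ell$, define:
\begin{equation}
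\label{eq:F}
F(u)=\min_{b\in X}\Big(\Ob(b)+\big\|u-\lat{\Phi}{b}\big\|\Big).
\end{equation}
The minimum exists because $X$ is compact, and $F$ is $1$-Lipschitz because it is a minimum of $1$-Lipschitz functions of $u$.
At $u=\lat{\Phi}{a}$, every term exceeds $\Ob(a)-\varepsilon$ by Eq.~\eqref{eq:pairs}, while the term $b=a$ equals $\Ob(a)$.
Hence:
\begin{equation}
\label{eq:sandwich}
\Ob(a)-\varepsilon<F\big(\lat{\Phi}{a}\big)\le\Ob(a)\qquad\text{for all }a\in X,
\end{equation}
which proves Eq.~\eqref{eq:main}.\qed

\subsection{Recovering the Deep Sets Theorem}

The general Observable Decomposition of Ref.~\cite{KMT}, which underlies Particle Flow Networks, is the following result of Ref.~\cite{DeepSets}.
It is the unit-weight case of the proof just given.

\begin{dsthm}
Let $K\subset\R^d$ be compact and nonempty, and let $Y\subset\R$ be an interval.
Let $f$ be a continuous, permutation-invariant, $Y$-valued function on the lists of at most $N$ points of $K$.
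For every $\varepsilon>0$, there are an integer $\ell$ and continuous maps $\Phi:\R^d\to\R^\ell$ and $F:\R^\ell\to Y$ such that, on all such lists:
\begin{equation}
\left|\,f(x_1,\ldots,x_M)-F\left(\sum_{i=1}^M\Phi(x_i)\right)\right|<\varepsilon .
\end{equation}
\end{dsthm}

\begin{proof}
Regard each list as an event with $z_i=1$ and $\hat p_i=x_i$.
These events form a compact set $X$, and $\E_e(x)$ counts the occurrences of $x$ in $e$.
Two lists with the same energy flow are thus reorderings of each other, so $f$ satisfies Eq.~\eqref{eq:flow} and Steps 1--3 apply.
The resulting $F$ is at least $\min f$.
Replacing it by $\min\{F,\max f\}$ puts its values in $Y$ and preserves Eq.~\eqref{eq:sandwich}.
\end{proof}

\section{Extending the argument}
\label{sec:ext}

\subsection{Trading bumps for moments}

The bumps of Step 1 resemble the pixels of a calorimeter image.
One can use radiation moments instead.
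If the events in $X$ have at most $N\geq1$ particles, replace $t$ by the polynomial:
\begin{equation}
t(x)=\prod_{q'}\frac{(x-q')\cdot(q-q')}{(q-q')\cdot(q-q')},
\end{equation}
where $q'$ runs over the at most $2N-1$ other directions occurring in $a$ or $b$.
Again $t(q)=1$ and $t(q')=0$.
Step 2 can then be run with polynomial filters of degree less than $2N$, so $\lat{\Phi}{e}$ is a linear function of the moments $\sum_i z_i\,\hat p_i^{\,\alpha}$ with $|\alpha|<2N$.
Absorbing this linear map into $F$, we see that the same $\binom{2N-1+d}{d}$ monomial filters serve for every $\Ob$ and every $\varepsilon$.
This count is not optimal, since Ref.~\cite{Amir} achieves $2N(d+1)+1$ with generic analytic filters.

\subsection{Building the network}

Finitely many terms suffice in Eq.~\eqref{eq:F}.
For each $b\in X$, the set
\begin{equation}
V_b=\big\{a\in X:\ \Ob(b)+\|\lat{\Phi}{a}-\lat{\Phi}{b}\|<\Ob(a)+\varepsilon\big\}
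\end{equation}
is open and contains $b$, so finitely many sets $V_{b_1},\ldots,V_{b_n}$ cover $X$.
Restrict the minimum in Eq.~\eqref{eq:F} to $b_1,\ldots,b_n$.
Then $F(\lat{\Phi}{a})<\Ob(a)+\varepsilon$ by the choice of the $b_k$, and $F(\lat{\Phi}{a})>\Ob(a)-\varepsilon$ by Eq.~\eqref{eq:pairs}.

With the bumps of Step 1 as filters, both $\Phi$ and $F$ are now finite compositions of affine maps, maxima, and minima.
Since $\max\{s,s'\}=s'+\operatorname{ReLU}(s-s')$ and $s=\operatorname{ReLU}(s)-\operatorname{ReLU}(-s)$, both are exactly ReLU networks with linear output layers.
The universality of ReLU EFNs thus follows without the universal approximation theorem for ordinary networks.

\subsection{Relaxing the hypotheses}
\label{sec:relax}

The two variants below parallel results of Ref.~\cite{PK}.
They are the only places where we use measure theory.

\paragraph{Unbounded multiplicity.}
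Let $X$ be the set of all Borel probability measures on a compact $K\subset\R^d$, which includes the normalized events of every multiplicity, and write $\lat{\varphi}{a}=\int\varphi\,da$.
In the weak topology, these integrals are continuous and $X$ is compact~\cite[Thm.~17.22]{Kechris}.
Suppose that $\Ob$ is continuous on $X$, which is the stronger form of safety studied in Refs.~\cite{Tkachov,Geometry}.
Two distinct measures give different integrals to some continuous function~\cite[Lemma~9.3.2]{Dudley}, and a multiple of that function satisfies Eq.~\eqref{eq:two}.
Steps 2 and 3 are unchanged, so a single pair $(\Phi,F)$ achieves accuracy $\varepsilon$ at all multiplicities.

\paragraph{Discontinuous observables.}
Observables with sharp cuts cannot in general be approximated uniformly by continuous functions, but they can be approximated in probability.
Let $\Ob$ be a Borel measurable IRC-safe observable on the space of all events (or of all normalized events), and let $P$ be any Borel probability distribution on that space.
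Lusin's theorem states that, for a real Borel function on a Polish space with a Borel probability measure, there are compact sets of measure arbitrarily close to $1$ on which the function restricts to a continuous one~\cite[Thm.~17.12]{Kechris}.
Taking $X$ to be such a set, we obtain an EFN that is within $\varepsilon$ of $\Ob$ with probability at least $1-\varepsilon$.

\section{Comparison to other proofs}
\label{sec:compare}

Table~\ref{tab:compare} lists what each known route needs in order to reach Eq.~\eqref{eq:main}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{9.6cm}|}
\hline
\textbf{Route} & \textbf{Ingredients}\\
\hline\hline
Redefining $\Phi$~\cite{KMT} & Deep Sets Theorem; a further polynomial expansion in the energy; a limit of iterated splittings\\
\hline
Algebras~\cite{PK,YLD} & Passage to a compact space of measures; separation of points; the Stone--Weierstrass theorem\\
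\hline
Pixels~\cite{BPC} & Values of $\Ob$ outside $X$; a partition of unity; a transport estimate; uniform continuity\\
\hline
Injective moments~\cite{Amir} & An injectivity theorem; continuity of the inverse; a continuous extension to $\R^\ell$\\
\hline\hline
This paper & One bump; one finite subcover; one minimum\\
\hline
\end{tabular}
\caption{Routes to the IRC-Safe Observable Decomposition.}
\label{tab:compare}
\end{table}

The argument of Ref.~\cite{KMT} removes the nonlinear energy dependence of a Deep Sets approximant by repeatedly splitting particles.
Each round doubles the multiplicity, whereas the approximant is controlled only up to a fixed multiplicity.
The accuracy is left implicit there, and a further estimate would be needed to justify the limit.
Our filters are linear in the energy from the start, so this issue does not arise.

The Stone--Weierstrass route is the closest to ours.
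It is brief on the page because the work lies inside the theorem being cited.
Checking its separation hypothesis is our Step 1.
The usual proof of that theorem then approximates $|s|$ by polynomials in order to obtain a lattice, takes a finite subcover for each base point to form maxima, and takes another to form a minimum.
Starting from the lattice version removes the polynomials but keeps the nested covers.
Steps 2 and 3 replace all of this.
They can do so because $F$ may be any continuous function, so it need not be assembled from the two-point interpolants.

The pixel route is very direct when $\Ob$ is weakly continuous on all measures, and it gives error rates, which our proof does not.
However, it evaluates $\Ob$ on pixelized events, which generally have more particles than the original and lie outside $X$.
In the Deep Sets case they have fractional weights and are not sets at all.
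Under the hypotheses of Eq.~\eqref{eq:main}, one would first need a suitable continuous extension of $\Ob$, while Eq.~\eqref{eq:F} uses only its values on $X$.

The route through injective moments gives more at bounded multiplicity, namely an exact representation with a small latent dimension.
It also requires more, since the latent map must distinguish all energy flows.
For approximation, the one-sided inequality in Eq.~\eqref{eq:pairs} is enough.

\section{Conclusions}
\label{sec:conc}

We have proved the IRC-Safe Observable Decomposition and the Deep Sets Theorem by a single elementary argument.
The physics enters once, in the statement that two events with different values of a safe observable must deposit different energies in some direction.
Compactness and a minimum do the rest.

The argument also gives a concrete way to assess a given set of filters.
Any $\Phi$ that satisfies Eq.~\eqref{eq:pairs} supports an approximation of accuracy $\varepsilon$, and any pair of events that violates it indicates where to add a bump.
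It would be interesting to know how many filters this procedure needs for the observables used in jet substructure.

\appendix

\section{Unbounded multiplicity requires stronger continuity}
\label{app:example}

Here, we construct a bounded IRC-safe observable that is continuous at each multiplicity but cannot be approximated uniformly over all multiplicities.
Consider normalized events with directions in $[0,1]$, and for $k\ge2$ take the energy correlation functions~\cite{ECF}:
\begin{equation}
C_k(e)=\sum_{i_1,\ldots,i_k}z_{i_1}\cdots z_{i_k}\prod_{r<s}|\hat p_{i_r}-\hat p_{i_s}| .
\end{equation}
Each $C_k$ is nonnegative, depends only on the energy flow, and vanishes on events with fewer than $k$ particles.
Let $e_k$ consist of $k$ particles of energy $1/k$ at the points $1/k^2,2/k^2,\ldots,k/k^2$, so that $C_k(e_k)>0$, and define:
\begin{equation}
\Ob(e)=\min\left\{1,\ \sum_{k\ge2}\frac{C_k(e)}{C_k(e_k)}\right\}.
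\end{equation}
At each multiplicity only finitely many terms contribute, so $\Ob$ is continuous there, and it is IRC safe.

We have $\Ob(e_k)=1$ for all $k\geq2$, while $\Ob(e_*)=0$ for the event $e_*$ consisting of one particle at $0$.
For any continuous $\Phi$, however, $\lat{\Phi}{e_k}\to\Phi(0)=\lat{\Phi}{e_*}$.
Thus $F(\lat{\Phi}{e_k})\to F(\lat{\Phi}{e_*})$ for any continuous $F$, and the supremum of the error is at least $1/2$.
Uniform approximation therefore needs an additional hypothesis, such as the bounded multiplicity of Eq.~\eqref{eq:main} or the weak continuity of Sec.~\ref{sec:relax}.

\end{document}
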